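# The Shoelace TSP: very old shoes by sorting twice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deineko and Woeginger showed that the criss-cross tour solves the symmetric bipartite travelling salesman problem (BTSP) whenever the distances satisfy their relaxed Monge conditions. We give a short proof of this theorem that does not use tour improvement. If both halves of a tour are directed from the first white city to the last one, the length of the tour splits into two independent sums, and each sum is minimized by sorting. We also show that, when the two colour classes of $k$ cities each are given, a numbering that satisfies the conditions can be found, or shown not to exist, in $O(k^3)$ time.

**Keywords:** Bipartite travelling salesman problem, shoelace problem, relaxed Monge matrix, rearrangement inequality, recognition algorithm.

## 1 Introduction

An instance of the bipartite travelling salesman problem (BTSP) consists of $n=2k$ cities, $k\ge 2$, and a symmetric real distance matrix $C=(c_{ij})$. The cities $1,\dots,k$ are *blue* and the cities $k+1,\dots,n$ are *white*. A *tour* is a cycle that visits every city once and alternates between the colours. One looks for a tour $\tau$ of minimum length $c(\tau)$.

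We write $j'$ for the white city $k+j$. Tour lengths depend only on the $k\times k$ matrix $A$ with entries $a_{ij}=c_{i,k+j}$, which need not be symmetric. In the *criss-cross tour*

$$\tau^*=\langle 1,1',2,3',4,5',\dots,5,4',3,2',1\rangle$$

the blue city $p$ is joined to the white cities $\ell_p'$ and $r_p'$, where

$$\ell=(1,1,2,\dots,k-1),\qquad r=(2,3,\dots,k,k).$$

Halton [8] read the cities as the eyelets of a shoe, evenly spaced in two parallel rows, and proved that $\tau^*$ is the shortest lacing. Misiurewicz [11] replaced the geometric assumptions by the Monge inequalities for $A$. Deineko and Woeginger [5, Theorem 23] showed that a subset of these inequalities is enough, and called this the case of very old shoes. They also recognized renumbered instances of this case in $O(k^4)$ time.

For the proof of their theorem, the authors of [5] refer to the tour-improvement argument of [4], which leads from an arbitrary tour to $\tau^*$ through a sequence of tours. Arguments of this kind are written out by Caracciolo et al. [2] for convex costs on a line, and by Deineko, Klinz and Woeginger [3] for relaxed Van der Veen matrices. They track the part of the tour already put right and extend it by reversing a subpath. The subpath has to be chosen so that the result is again an alternating tour and an available inequality applies. A different method is cut counting, used by Falconi [7] for Supnick's related maximum tour. It relies on all Monge inequalities for adjacent rows and columns, and these may fail for very old shoes.

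The proof in this note needs no intermediate tours, no reversals and no induction along the lace. We split the given tour once, and what remains is the classical rearrangement argument for a list of numbers. Section 2 contains the whole proof. Section 3, which is not needed for it, treats the recognition problem.

## 2 Monge inequalities and the BTSP

Call $(i,j)$ a *Monge cell* of $A$ if

$$a_{ij}+a_{st}\le a_{it}+a_{sj}\qquad\text{for all } s>i,\ t>j. \tag{1}$$

Cells in the last row or the last column satisfy (1) vacuously. A Monge matrix is one in which every cell is a Monge cell.

The following rearrangement inequality is well known. It is a form of Hoffman's greedy principle [9], and of the theorem of Derigs, Goecke and Schrader [6] on assignments in weak Monge matrices. We include the usual proof.

**Proposition 2.1.** *Let $j_1\le\dots\le j_k$ be column indices such that every $(p,j_p)$ is a Monge cell. Then every rearrangement $(x_1,\dots,x_k)$ of $(j_1,\dots,j_k)$ satisfies*

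$$\sum_{p=1}^k a_{p,x_p}\ \ge\ \sum_{p=1}^k a_{p,j_p}.$$

*Proof.* Let $p$ be the first position, if any, with $x_p\ne j_p$. Since $j_p$ is the smallest of the remaining terms, we have $x_p>j_p$, and $x_s=j_p$ for some $s>p$. By (1) for the cell $(p,j_p)$, swapping $x_p$ and $x_s$ does not increase the sum. The lists now agree up to position $p$, and we repeat. ∎

The conditions in the next theorem are those of [5, Theorem 23], in the form (13)–(15) given there.

**Theorem 2.2** (Deineko and Woeginger [5]). *Suppose that*

$$a_{11}+a_{st}\le a_{1t}+a_{s1}\qquad (s>1,\ t>1), \tag{2}$$

*and that, for $p=2,\dots,k-1$,*

$$a_{p,p-1}+a_{st}\le a_{pt}+a_{s,p-1}\qquad (s>p,\ t>p-1), \tag{3}$$

$$a_{p-1,p}+a_{st}\le a_{p-1,t}+a_{sp}\qquad (s>p-1,\ t>p). \tag{4}$$

*Then $\tau^*$ is a shortest tour for the BTSP.*

*Proof.* Conditions (2) and (3) say that every $(p,\ell_p)$ is a Monge cell. Condition (4) says that every $(p,r_p)$ is a Monge cell.

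Any tour $\tau$ consists of two paths between the white cities $1'$ and $k'$. Direct **both** paths from $1'$ to $k'$. Each blue city $p$ then has one predecessor $x_p'$ and one successor $y_p'$. The city $1'$ is left twice and never entered, the city $k'$ is entered twice and never left, and every other white city is entered once and left once. Hence $x$ is a rearrangement of $(1,1,2,\dots,k-1)=\ell$, and $y$ is a rearrangement of $(2,3,\dots,k,k)=r$. Two applications of Proposition 2.1 give

$$c(\tau)=\sum_{p=1}^k a_{p,x_p}+\sum_{p=1}^k a_{p,y_p}\ \ge\ \sum_{p=1}^k a_{p,\ell_p}+\sum_{p=1}^k a_{p,r_p}=c(\tau^*).\qquad ∎$$

As an illustration, let $k=4$ and let $\tau$ consist of the paths

$$1'\to 3\to 2'\to 1\to 4'\qquad\text{and}\qquad 1'\to 4\to 3'\to 2\to 4'.$$

Then $x=(2,3,1,1)$ and $y=(4,4,2,3)$. Sorting gives $(1,1,2,3)$ and $(2,3,4,4)$, which describe $\tau^*$. The lists met on the way need not describe a tour: swapping $x_1$ and $x_3$ joins city $3$ twice to $2'$. This does no harm, since the two sums are bounded separately.

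The choice of directions is what makes the proof work. Following a tour in one direction splits it into two perfect matchings, as in [2, Section II.B]. This bounds its length from below by twice the cost of an optimal assignment, which is less than $c(\tau^*)$ even for Halton's shoe. With one source and one sink, the bound is attained.

Two older ideas are related. Viewing a tour as two paths between the extreme cities is familiar from pyramidal tours. Also, Lawler [10] solved the TSP on upper triangular matrices through an assignment problem with one row and one column deleted. We are not aware of an earlier use of the splitting above for the shoelace problem.

The proof has three immediate consequences.

* Applied to $-A$, it shows that $\tau^*$ is a longest tour when (2)–(4) are reversed. This is the result of [4] quoted in [5, Proposition 22].
* If all inequalities (2)–(4) are strict, every swap decreases the sum. Then $\tau^*$ is the only shortest tour, up to direction.
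* Under (2)–(4), the lower bound $c(\tau^*)$ holds for every cover of the cities by disjoint alternating cycles in which $1'$ and $k'$ share a cycle. One directs the other cycles arbitrarily and argues as before.

## 3 Recognition of renumbered instances

Suppose that the colours are given but the numbering within each colour is arbitrary. Call an ordering of the rows and columns of $A$ *good* if the reordered matrix satisfies (2)–(4), that is, if all cells used by $\tau^*$ are Monge cells.

The algorithm of [5, Proposition 31], which builds on [1], guesses the first row and then places the other rows and columns one at a time. Each placement takes $O(k^2)$ time, and ties are harmless because tied candidates differ by a constant. We keep this plan, but add up the inequalities that a candidate has to satisfy. A placement then amounts to taking the smallest of at most $k$ numbers. Time is measured in arithmetic operations and comparisons.

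**Proposition 3.1.** *For a $k\times k$ matrix $A$, one can find a good ordering, or decide that none exists, in $O(k^3)$ time.*

*Proof.* With respect to the current ordering, define the scores

$$f_p(t)=\sum_{s\ge p}(a_{pt}-a_{st}),\qquad g_p(s)=\sum_{t\ge p}(a_{sp}-a_{st}).$$

For each of the $k$ choices of the first row, do the following, breaking ties arbitrarily.

1. Swap into position $1$ a column $t$ that minimizes $f_1(t)$.
2. For $p=1,\dots,k-1$, swap into position $p+1$ first a column $t>p$ that minimizes $f_p(t)$, and then a row $s>p$ that minimizes $g_p(s)$.
3. Test whether the resulting ordering is good, and return it if so.

If all $k$ tests fail, report that there is no good ordering.

*Correctness.* Put $\Delta(i,j;s,t)=a_{it}+a_{sj}-a_{ij}-a_{st}$. Then $(i,j)$ is a Monge cell exactly when $\Delta(i,j;s,t)\ge0$ for all $s\ge i$ and $t\ge j$. It suffices to show that if the rows and columns placed so far extend to a good ordering, the same is true after the next placement.

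The score of a candidate does not depend on the order of the unplaced rows and columns, so we may assume that the current ordering is good. As (2)–(4) are invariant under transposition, we need only consider the placement of a column. Suppose that $f_i$ selects column $t\ge j$ for position $j$, where $(i,j)$ is $(1,1)$ or $(p,p+1)$. Then

$$0\ \ge\ f_i(t)-f_i(j)=\sum_{s\ge i}\Delta(i,j;s,t).$$

Since $(i,j)$ is a Monge cell, all terms are nonnegative, and hence zero. So columns $j$ and $t$ differ by a constant on the rows $s\ge i$. On these rows, swapping the two columns amounts to adding a constant to each, which preserves all Monge cells there. Any cell of $\tau^*$ in a row above row $i$ lies to the left of column $j$, so its inequalities are merely permuted. The ordering therefore stays good.

*Running time.* Maintain the sums $\sum_{s\ge p}a_{st}$ and $\sum_{t\ge p}a_{st}$, at a cost of $O(k)$ whenever $p$ increases. Steps 1 and 2 then take $O(k^2)$ time.

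Step 3 also takes $O(k^2)$ time, by the following form of the argument in [5, Proposition 24]. Test the cell $(1,1)$ directly. Then test the cells $(p,p+1)$ and $(p+1,p)$ for $p=k-2,\dots,1$, stopping at the first failure. When $(p,p+1)$ is reached, $(p+2,p+1)$ is already known to be a Monge cell. For $s>p+2$ we have

$$\Delta(p,p+1;s,t)=\Delta(p,p+1;p+2,t)+\Delta(p+2,p+1;s,t),$$

so only the $O(k)$ inequalities with $s\in\{p+1,p+2\}$ need checking. The cell $(p+1,p)$ is treated symmetrically. Over all choices of the first row, the total time is $O(k^3)$. ∎

To illustrate the scores, take the rectilinear instance of [5, Section 3]:

$$A=\begin{pmatrix}
10&11&16&13&28&22\\
11&12&5&12&17&11\\
16&17&10&7&22&16\\
21&22&5&12&17&11\\
25&26&9&16&13&7\\
32&33&16&23&16&10
\end{pmatrix}.$$

With row 1 placed first, $f_1=(-55,-55,35,-5,55,55)$. Columns 1 and 2 therefore take the first two positions, in either order. Rows $2,\dots,6$ have the $g_1$-scores $-2,8,38,54,62$, so row 2 comes second. These are the choices found in [5].

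## 4 Conclusion

The relaxed Monge conditions of [5] are exactly the hypotheses of two rearrangement inequalities. One concerns the edges that enter the blue cities, and the other the edges that leave them. Once both halves of a tour run from the first white city to the last, adding the two inequalities proves that the criss-cross tour is optimal. For given colour classes, the conditions can be recognized up to renumbering in cubic time. We have not addressed recognition when the colour classes are unknown.
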